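# DIMENSION-FREE BAYESIAN ESTIMATION OF DISSIPATIVE CLOSURES IN THE STOCHASTIC TWO-SCALE LORENZ 96 MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A reduced model of a multiscale system replaces the unresolved variables by a closure. The closure can be fitted by Bayesian inference from noisy observations, or by least squares if the hidden variables are revealed. We compare the two fits for the continuous-time stochastic two-scale Lorenz 96 model, with $J$ slow variables and time horizon $T$. The forcing is arbitrary, and we assume no ergodicity, filter stability or weak interaction. For dissipative closures made of an affine function and a trigonometric polynomial, the posterior lies within $O(\delta+(JT)^{-1/2})$ of the least squares closure, uniformly in $J$ and $T$, when small groups of adjacent variables are observed at independent random times. Here $\delta^2$ is the Kullback–Leibler misfit per site and unit time. Synchronous observations with period $\Delta$ add a term $O(\Delta)$, but a well-specified posterior remains consistent as $JT\to\infty$ for every fixed, small $\Delta$. We also give a recursive estimator, with cost $O(J)$ per period, that attains the same bounds without the term $\delta$ and allows polynomial closures.

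***Index Terms*—** Data assimilation, Bayesian parameter estimation, closure models, posterior contraction, relative entropy.

## 1. INTRODUCTION

Geophysical forecast models are large, chaotic and incomplete. The effect of their unresolved scales is represented by a closure with a few parameters. When a high resolution simulation is available, these can be fitted by regression on the unresolved tendencies [1]. Otherwise they must be inferred from noisy observations of the resolved variables, usually through a filter [2, 3].

Míguez, Crisan and Mariño [4] applied a nested particle filter to this problem for the two-scale Lorenz 96 system, and proved that it converges to the posterior as the number of particles grows. Since the closure has no true value, they assessed their output against a "genie-aided" least squares fit that sees the hidden variables. Their experiment raises two questions. Should the posterior be close to that fit, especially in a very large system? And can the fit be computed without the genie?

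We know of no result that answers either question uniformly in the dimension. The time-uniform analysis in [5] concerns Monte Carlo error and assumes stability. General limit theorems for partially observed models [6, 7] fix the dimension and characterise the limit through the law of the observations. Bootstrap filters collapse in high dimension [8], and the dimension-free guarantees in [9, 10] require weak interactions. Comets and Gidas [11] dispense with mixing for partially observed Gibbs fields, but they assume identifiability and obtain consistency without a parametric rate. Berry and Harlim [3] relate online and offline fits analytically for low dimensional models, and numerically for Lorenz 96.

We prove the following, at arbitrary forcing and for any level of Gaussian observation noise.

- A recursive estimator with no filter recovers the least squares closure, including the quadratic one of [4], at the rate $(JT)^{-1/2}$ (Theorem 1).
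- The Kullback–Leibler divergence between the data and the forecast model is at least $cJT$ times the squared distance to the population least squares closure, minus a constant (Theorem 2).
- The posterior lies within $O(\delta+(JT)^{-1/2})$ of the least squares closure (Theorem 3). Neither term can be removed.

These rates hold for asynchronous local observations. The synchronous scheme of [4] adds an error $O(\Delta)$. For that scheme we also prove well-specified consistency at fixed small $\Delta$, along any sequence with $JT\to\infty$ (Theorem 4). Theorems 2–4 require a dissipative closure that is affine plus trigonometric.

Several ingredients have precedents. Moment equations derived from a generator go back to [12], with random sampling in [13]; see [14] for multiscale data and [15] for a recent weak-form estimator. The noise correction is that of [16]. We borrow the entropy method from hydrodynamic limits [17], local energies and iteration in space from infinite-particle dynamics [18], and the passage from tests to posteriors from [19]. The central new step is to show that the moment equations survive any change of measure with small entropy per site. It rests on a large deviation bound, uniform in $J$, which prevents energy from hiding in spikes between observations.

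Section 2 sets up the problem and Section 3 analyses the recursive estimator. The bounds for the posterior are proved in Section 4, and Section 5 treats a fixed observation period. Section 6 concludes.

## 2. PROBLEM STATEMENT

### 2.1. Notation

Sites $j$ lie on the ring $\mathbb Z_J$, $J\ge4$, with distance $|i-j|$. The observation period is $\Delta\le\Delta_{\max}$, where $\Delta_{\max}$ is arbitrary. The horizon is $T=n\Delta\ge2$. We write

$$N=JT,\qquad \langle u\rangle=\frac1N\sum_j\int_0^Tu_j(t)\,dt,\qquad z_{[j]}=(z_{j-2},z_{j-1},z_j,z_{j+1}).$$

For a time weight $a$ and a function $u$ of $x=(x_{-2},x_{-1},x_0,x_1)$, the symbol $\langle au\rangle$ denotes the average of $a(t)u(Z_{[j]}(t))$ along the path under consideration. Functions of one variable act on $x_0$.

Positive constants $c,C$ may change from line to line. They depend on the model parameters, on $\Delta_{\max}$ and on the bounds in the assumptions. **They never depend on $J$, $T$ or $\Delta$.**

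Let $D$ denote relative entropy and let $H=D(Q\|P)$. We use the standard inequality

$$E_Q\Xi\le H+\log E_Pe^{\Xi}.\tag{1}$$

Let $\mathcal M$ be the terminal value of a continuous $P$-local martingale started at $0$, with quadratic variation $[\mathcal M]$. Then $E_P\exp(\alpha|\mathcal M|-\alpha^2[\mathcal M]/2)\le2$ for $\alpha>0$, so

$$E_Q|\mathcal M|\le (H+1)/\alpha+\alpha E_Q[\mathcal M].\tag{2}$$

### 2.2. Stochastic Lorenz 96 model

We work with the differential equations that are discretised in [4]. The slow variables satisfy

$$dZ_j=\big(B_j(Z)-Z_j+F_j(t)\big)dt+\sigma\,dW_j,\qquad B_j(z)=z_{j-1}(z_{j+1}-z_{j-2}),\tag{3}$$

where $\sigma>0$ and the $W_j$ are independent Wiener processes. In the two-scale model, site $j$ carries the $L$ fast variables $\bar Z_l$ with $j(l):=\lfloor l/L\rfloor=j$, and

$$\begin{aligned}F_j&=\mathsf f-\frac{\mathsf{hc}}{\mathsf b}\sum_{j(l)=j}\bar Z_l,\\ d\bar Z_l&=\Big(\mathsf{cb}\,\bar Z_{l+1}(\bar Z_{l-1}-\bar Z_{l+2})-\mathsf c\bar Z_l+\frac{\mathsf{cf}}{\mathsf b}+\frac{\mathsf{hc}}{\mathsf b}Z_{j(l)}\Big)dt+\bar\sigma\,d\bar W_l.\end{aligned}\tag{4}$$

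Here $\mathsf b,\mathsf c>0$, and the initial coordinates are bounded uniformly in $J$. Our results allow any progressively measurable $F$ with the following property.

**A1.** $E\langle F^2\rangle\le C$, and $E\langle|Z|^q\rangle\le C_q$ for every $q\ge1$.

Lemma 2 below shows that (4) satisfies A1 for all such parameter values.

### 2.3. State space model

The forecast process $X$ solves (3) with $F_j$ replaced by $\theta^\top\psi(X_j)$, where $\theta\in\mathsf S\subset\mathbb R^d$ collects the forcing and closure parameters. Its initial law $\tau_0$ has uniformly bounded coordinates.

**A2.** The components of $\psi$ are linearly independent, and each is a finite linear combination of functions $z^p\cos\omega z$ and $z^p\sin\omega z$, with integers $p\ge0$ and real $\omega$.

Write $\psi(z)=\mathsf kz+\psi^\circ(z)$, where $\mathsf kz$ is the purely linear term. The results on the posterior need more.

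**A3.** The function $\psi^\circ$ is a trigonometric polynomial, constants included. The set $\mathsf S$ is a compact box with nonempty interior, on which $\theta^\top\mathsf k<1$. The prior $\mu_0$ has a density on $\mathsf S$ that is bounded above and away from $0$.

The affine closure $\psi=(1,-z)$ satisfies A2, and satisfies A3 when its slope parameter stays above $-1$. The quadratic ansatz $\psi=(1,-z,-z^2)$ of [4] satisfies A2 only. It satisfies A3 once $z^2$ is saturated to $2(1-\cos\omega z)/\omega^2$, for any $\omega>0$.

Let $I_k=((k-1)\Delta,k\Delta]$ for $1\le k\le n$. Let $\sigma_y>0$, and let the $V$'s below be independent standard Gaussian vectors. There are two observation schemes.

- **Asynchronous.** For each $(k,j)$, an independent time $t_{k,j}$ is drawn uniformly on $I_k$. We observe $t_{k,j}$ and $Y_{k,j}=Z_{[j]}(t_{k,j})+\sigma_yV_{k,j}$. We set $\Delta_*=0$.
- **Synchronous**, as in [4]. We observe $Y_k=Z(k\Delta)+\sigma_yV_k$. We set $Y_{k,j}=(Y_k)_{[j]}$ and $\Delta_*=\Delta$.

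The noise levels $\sigma,\sigma_y$ are known. Under the forecast model, $\mathbb P_\theta$ is the joint law of the path and the data, and $P_\theta$ is the law of the data. Their true law is $P_*$. The densities $p_\theta$ and $p_*$ are positive.

### 2.4. Problem statement

The posterior is $\mu_T(d\theta)\propto p_\theta(\text{data})\,\mu_0(d\theta)$. Let $\eta(t)=\min(1,t,T-t)$, a taper that affects only the first and last time units. The genie-aided closure and its population version are

$$\theta_{LS}=\arg\min_{\theta\in\mathbb R^d}\langle\eta(F-\theta^\top\psi)^2\rangle=G^{-1}\langle\eta\psi F\rangle,\qquad\bar\theta=(EG)^{-1}E\langle\eta\psi F\rangle,$$

where $G=\langle\eta\psi\psi^\top\rangle$. We aim to compute $\theta_{LS}$ from the data and to compare it with $\mu_T$. Misspecification is measured by

$$\delta^2=N^{-1}\inf_{\theta\in\mathsf S}D(P_*\|P_\theta).$$

If $Z(0)\sim\tau_0$ and A3 holds, Girsanov's entropy bound and data processing give

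$$D(P_*\|P_\theta)\le\frac N{2\sigma^2}E\langle(F-\theta^\top\psi)^2\rangle.\tag{5}$$

In that case $\delta$ is at most a multiple of the best root mean square regression residual over $\mathsf S$.

## 3. RECURSIVE ESTIMATION SCHEME

### 3.1. Proposed algorithm

Let $\Psi$ be a primitive of $\psi$, and define

$$g(x)=\psi^\circ(x_0)\,x_{-1}(x_1-x_{-2})-\psi(x_0)x_0+\tfrac{\sigma^2}2\psi'(x_0).$$

Apply Itô's formula to $\eta(t)\sum_j\Psi(Z_j(t))$, which vanishes at times $0$ and $T$. Since $\sum_jz_jB_j(z)=0$, we obtain

$$s:=-\langle\eta'\Psi\rangle-\langle\eta g\rangle=\langle\eta\psi F\rangle+\frac\sigma N\sum_j\int_0^T\eta\,\psi(Z_j)\,dW_j.\tag{6}$$

The left side involves neither fast variables nor time derivatives of the state.

Each entry $u$ of $\Psi$, $g$ or $\psi\psi^\top$ is a finite sum of polynomials multiplied by factors $e^{\mathrm i\omega x_0}$. Put $\tilde u(y)=Eu(y+\mathrm i\sigma_yV)$. This is an explicit real function of the same form and degree, and $E\tilde u(x+\sigma_yV)=u(x)$ by the mean value property [16]. For $|a|\le1$, let

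$$\widehat{\langle au\rangle}=\frac1{Jn}\sum_{k,j}a_{k,j}\,\tilde u(Y_{k,j}).$$

Here $a_{k,j}=a(t_{k,j})$ in the asynchronous scheme, and $a_{k,j}=\Delta^{-1}\int_{I_k}a$ in the synchronous one.

**Algorithm 1.** *Computations: evaluate*

$$\hat s=-\widehat{\langle\eta'\Psi\rangle}-\widehat{\langle\eta g\rangle},\qquad\hat G=\widehat{\langle\eta\psi\psi^\top\rangle}.$$

*Output: $\hat\theta=\hat G^{-1}\hat s$, or $0$ if $\hat G$ is singular.*

Only the weights in the last time unit depend on $T$. Running sums and a buffer of $\lceil1/\Delta\rceil$ periods therefore give a recursive implementation. For fixed $\Delta$, it needs $O(J)$ memory and $O(J)$ operations per period.

### 3.2. Convergence

We write $\hat\nu$ for the characteristic function of a probability measure $\nu$ on $\mathbb R$.

**Lemma 1.** *Assume A2.*

*(i) For each $M$ there is $\lambda>0$ such that $\int z^2d\nu+\int|\hat\nu|^2\le M$ implies $\int(v^\top\psi)^2d\nu\ge\lambda|v|^2$ for all $v$.*

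*(ii) Under A1, for each $\gamma\in(0,1)$ there are $c,C$ such that $G\succeq cI$ and $|\theta_{LS}|\le C$ with probability at least $1-\gamma$. In particular, $G$ is a.s. invertible and $EG\succeq cI$.*

**Proof.** (i) These measures form a weakly compact set, by Prokhorov's theorem and Fatou's lemma, and each has a density. For $|v|=1$ the function $v^\top\psi$ is analytic and nonzero, so the integral is positive. It is also lower semicontinuous in $(v,\nu)$, so its infimum is positive.

(ii) Let $\nu$ be the normalised occupation measure of all the $Z_j$ over a subinterval of $[0,T]$ of length at least $T/2$. Itô's formula for $e^{\mathrm i\xi Z_j}$ gives

$$\tfrac12\sigma^2\xi^2|\hat\nu(\xi)|\le2+2|\xi|\big(\langle|B-Z+F|\rangle+\sigma|\mathcal M_\xi|/N\big),\tag{7}$$

where $\mathcal M_\xi=\sum_j\int e^{\mathrm i\xi Z_j}dW_j$ over that interval. By A1, $E|\hat\nu(\xi)|^2\le C/\xi^2$ for $|\xi|\ge1$. Hence $E[\int z^2d\nu+\int|\hat\nu|^2]\le C$.

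For the interval $[\frac12,T-\frac12]$ we have $G\succeq\frac14\int\psi\psi^\top d\nu$. Now use Markov's inequality, part (i), and $\theta_{LS}^\top G\theta_{LS}\le\langle F^2\rangle$. ■

**Theorem 1.** *Assume A1 and A2, and let $\gamma\in(0,1)$. There are $c,C$ such that, whenever $N^{-1/2}+\Delta_*\le c$, with probability at least $1-\gamma$,*

$$\hat G\succeq cI\qquad\text{and}\qquad|\hat\theta-\theta_{LS}|\le C\big((JT)^{-1/2}+\Delta_*\big).$$

**Proof.** We first show that, for each entry $u$ and each $|a|\le1$,

$$E\big|\widehat{\langle au\rangle}-\langle au\rangle\big|\le C(N^{-1/2}+\Delta_*).\tag{8}$$

In the asynchronous scheme the summands are independent given the path, and the conditional mean of their average is $\langle au\rangle$. By A1 the mean square error is at most $C/(Jn)\le C/N$.

In the synchronous scheme, put $\bar a(t)=\Delta^{-1}\int_{(k-1)\Delta}^ta$ for $t\in I_k$, so that $|\bar a|\le1$. Let $\mathcal Lu$ denote the Itô drift of $u(Z_{[j]})$. Integration by parts on each $I_k$ gives, for any smooth $u$,

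$$\frac1{Jn}\sum_{k,j}a_{k,j}u(Z_{[j]}(k\Delta))-\langle au\rangle=\Delta\langle\bar a\,\mathcal Lu\rangle+\frac\Delta N\mathcal M,\qquad[\mathcal M]\le CN\langle|\nabla u|^2\rangle.\tag{9}$$

By A1 the right side is $O(\Delta)$ in $L^1$. Applied to even powers, (9) also bounds the averaged moments of $Z$ at the sampling times. The noise terms $\tilde u(Y_{k,j})-u(Z_{[j]}(k\Delta))$ are centred given the path, and each is correlated with at most six others. Their weighted average thus has mean square at most $C/(Jn)$. This proves (8).

The martingale term in (6) is $O(N^{-1/2})$ in $L^2$, and

$$\hat s-\hat G\theta_{LS}=(\hat s-s)+(s-G\theta_{LS})+(G-\hat G)\theta_{LS}.$$

Lemma 1, (8) and Markov's inequality complete the proof. ■

The fit in [4] holds $\mathsf f$ at its known value. Deleting the corresponding row of the normal equations gives the same result for that variant. The proof also shows that $E\Gamma\le C$, where

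$$\Gamma=\frac1{Jn}\sum_{k,j}|Y_{k,j}|^4.$$

## 4. POSTERIOR CONCENTRATION

To control the posterior we must show that a wrong parameter is exponentially unlikely to reproduce the observed $\hat s$ and $\hat G$. The danger is that the forecast model could dissipate energy in short spikes that the observations miss. We rule this out first.

### 4.1. Energy does not concentrate

**Lemma 2.** *Let $x_j=X_j$ be the forecast process with $\theta\in\mathsf S$, under A3, or let $x_j=(Z_j,(\bar Z_l)_{j(l)=j})$ be the two-scale process. For every $R\ge0$,*

$$\log E\exp\Big(cN\big\langle|x|^2\mathbf 1\{|x|^2\ge R\}\big\rangle\Big)\le CNe^{-cR}.$$

*In particular, both processes satisfy A1.*

**Proof.** *Step 1: structure of the drift.* Split the drift of $x_j$ into its quadratic advection part $\mathfrak B_j$ and the rest, $\mathfrak D_j$. The slow–fast coupling cancels within each site, so for some $\kappa>0$,

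$$x_j\cdot\mathfrak D_j\le-\kappa|x_j|^2+1/\kappa.$$

For arbitrary weights $m_j$, summation by parts shows that $\sum_jm_jx_j\cdot\mathfrak B_j$ equals

$$\sum_j(m_j-m_{j+1})Z_{j-1}Z_jZ_{j+1}+\mathsf{cb}\sum_l(m_{j(l)}-m_{j(l-1)})\bar Z_{l-1}\bar Z_l\bar Z_{l+1},$$

with only the first sum present for the forecast process. Therefore

$$\Big|\sum_jm_jx_j\cdot\mathfrak B_j\Big|\le C\sum_j|m_j-m_{j+1}|\sum_{|i-j|\le2}|x_i|^3.\tag{10}$$

Constant weights show that neither process explodes. Let $\varsigma^2$ bound the sum of the noise variances at a site, and let $r_0$ bound $|x_j(0)|$. Set

$$C_0=2/\kappa+\varsigma^2,\qquad\beta=\kappa/(4\varsigma^2),\qquad K=\max(12C_0/\kappa,\ 2/\beta,\ 6r_0^2).$$

*Step 2: a Lyapunov function.* For a length scale $r\ge1$, let $w_{ij}=e^{-|i-j|/r}$ and $w=\sum_iw_{ij}$. Then

$$1\le w\le3r,\qquad\sum_i\sqrt{w_{ij}}\le5\min(J,r)\le5e\,w.$$

Define

$$\mathcal E_i=\sum_jw_{ij}|x_j|^2,\qquad\phi(y)=\beta^{-1}\log\big(1+e^{\beta(y-Kr)}\big),\qquad\Phi=w^{-1}\sum_i\phi(\mathcal E_i).$$

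We have $0<\phi'<1$ and $\phi''\le\beta\phi'$. For $y\ge0$ we also have $y(1-\phi'(y))\le Kr+1/\beta\le2Kr$. The gradient is $\nabla_j\Phi=2m_jx_j$, where

$$m_j=w^{-1}\sum_iw_{ij}\phi'(\mathcal E_i)\in(0,1).$$

Put $U=\sum_jm_j|x_j|^2=w^{-1}\sum_i\phi'(\mathcal E_i)\mathcal E_i$.

*Step 3: the energy flux.* Since $w_{ij}|x_j|^2\le\mathcal E_i$,

$$(1-m_j)|x_j|^2\le\frac1w\sum_i\min\big(2Kr,\ w_{ij}|x_j|^2\big)\le\frac{\sqrt{2Kr}\,|x_j|}w\sum_i\sqrt{w_{ij}}.$$

Consequently,

$$(1-m_j)|x_j|\le20\sqrt{Kr}.\tag{11}$$

Both $m_j/m_i$ and $(1-m_j)/(1-m_i)$ are at most $e^{|i-j|/r}$. Hence, for $|i-j|\le2$,

$$|m_j-m_{j+1}|\le(e^{1/r}-1)\min(m_j,1-m_j)\le Cr^{-1}m_i(1-m_i).$$

By (10) and (11), advection contributes at most $C\sqrt{K/r}\,U$ to the drift $\mathcal L\Phi$. This is at most $\kappa U/2$ once $r$ exceeds a constant $r_1$.

*Step 4: the drift inequality.* The Itô correction is at most $\varsigma^2\sum_i\phi'(\mathcal E_i)+2\varsigma^2\beta U$, and $\sum_jm_j=\sum_i\phi'(\mathcal E_i)$. So, for $r\ge r_1$,

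$$\mathcal L\Phi\le-\kappa U+C_0\sum_i\phi'(\mathcal E_i).$$

Because $w\le3r$, the indices with $\mathcal E_i\ge Kr/2$ contribute at most $(6C_0/K)U\le\kappa U/2$ to the last term. For the other indices, $\phi'(\mathcal E_i)\le e^{-r}$. At time $0$, every $\mathcal E_i$ is at most $3rr_0^2\le Kr/2$. Thus

$$\mathcal L\Phi\le-\tfrac\kappa2U+C_0Je^{-r},\qquad\Phi(x(0))\le Je^{-r}/\beta.$$

*Step 5: exponential moments.* As $\Phi\ge0$, the martingale part $\mathcal M$ of $\Phi(x(T))$ satisfies

$$\mathcal M\ge\tfrac\kappa2\int_0^TU\,dt-CNe^{-r},\qquad[\mathcal M]\le4\varsigma^2\int_0^TU\,dt.$$

Use $E\exp(\alpha\mathcal M-\alpha^2[\mathcal M]/2)\le1$ with $\alpha=\kappa/(8\varsigma^2)$. This gives $\log E\exp(c\int_0^TU\,dt)\le CNe^{-r}$.

Take $R=1600Kr$. By (11), $|x_j|^2\ge R$ implies $m_j\ge1/2$, which proves the claim for $R\ge R_1:=1600Kr_1$. For smaller $R$ the average increases by at most $R_1$, and we enlarge $C$. Finally, Jensen's inequality gives $E\langle|x|^2\mathbf 1\{|x|^2\ge R\}\rangle\le Ce^{-cR}$, and A1 follows. ■

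### 4.2. The moment equations under a change of measure

**Lemma 3.** *Assume A2 and A3, and let $\theta\in\mathsf S$. Let $Q$ be any law of the path and the data with $H=D(Q\|\mathbb P_\theta)<\infty$ and $E_Q\Gamma\le M$. With $\varepsilon=\sqrt{(1+H)/N}$,*

$$E_Q|\hat s-\hat G\theta|\le C_M(\varepsilon+\Delta_*).$$

**Proof.** Under A3, each entry $u$ of $\Psi$, $g$ and $\psi\psi^\top$ has degree at most two. This is why the linear term was removed in the definition of $g$. So $u$, $\tilde u$ and their first two derivatives are bounded by $C(1+|x|^2)$. In particular $|\hat s-\hat G\theta|\le C(1+\Gamma)$, and we may assume $\varepsilon\le1$.

*Step 1: moments under $Q$.* Let $h(y)=y^2$ for $|y|\le1/\varepsilon$, and $h(y)=2|y|/\varepsilon-1/\varepsilon^2$ otherwise. This function is convex and lies between $\min(y^2,|y|/\varepsilon)$ and $\min(y^2,2|y|/\varepsilon)$. It satisfies $h(\lambda y)\le\lambda^2h(y)$ for $\lambda\ge1$, and so $h(y+y')\le2h(y)+2h(y')$. Lemma 2 and (1) give

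$$E_Q\langle X^2\mathbf 1\{X^2\ge R\}\rangle\le C(H/N+e^{-cR}).\tag{12}$$

Integrating over $R\in[0,1/\varepsilon]$ yields

$$E_Q\langle h(X^2)\rangle\le C.\tag{13}$$

Under the forecast model, $s-G\theta$ is the martingale term in (6). By (2) with $\alpha=\varepsilon$, and (12) with $R=0$, we get $E_Q|s-G\theta|\le C\varepsilon$. It remains to prove that

$$E_Q\big|\widehat{\langle au\rangle}-\langle au\rangle\big|\le C_M(\varepsilon+\Delta_*).\tag{14}$$

*Step 2: independent sums.* Suppose that, under $\mathbb P_\theta$, the variables $\xi_i$ are independent and centred given $X$. Put $\bar h_i=E_\theta[h(\xi_i)|X]$, and let $\zeta_i$ be $\xi_i\mathbf 1\{|\xi_i|\le1/\varepsilon\}$ minus its conditional mean. Then $|\xi_i-\zeta_i|\le\varepsilon(h(\xi_i)+\bar h_i)$.

Since $e^y\le1+y+2y^2$ for $|y|\le2$, we have $E_\theta[e^{\pm\varepsilon\zeta_i}|X]\le e^{2\varepsilon^2\bar h_i}$. Applying (1) to $\Xi=\varepsilon|\sum\zeta_i|-2\varepsilon^2\sum\bar h_i$ gives

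$$E_Q\Big|\sum_i\xi_i\Big|\le\varepsilon N+3\varepsilon E_Q\sum_i\big(h(\xi_i)+\bar h_i\big).\tag{15}$$

*Step 3: asynchronous observations.* Take

$$\xi_{k,j}=a_{k,j}\tilde u(Y_{k,j})-\frac1\Delta\int_{I_k}a\,u(X_{[j]})\,dt.$$

The growth bounds and Jensen's inequality give

$$h(\xi_{k,j})+\bar h_{k,j}\le C\Big(1+|Y_{k,j}|^4+\frac1\Delta\int_{I_k}h(|X_{[j]}|^2)\,dt\Big).$$

Divide (15) by $Jn=N/\Delta$ and use (13) to obtain (14).

*Step 4: synchronous observations, noise.* For a standard Gaussian scalar $V$, we have $\varepsilon^2h(V^2)\le\min(\varepsilon^2V^4,2V^2)$. Hence $E\exp(\varepsilon^2h(V^2)/8)\le1+C\varepsilon^2$. By (1),

$$E_Q\sum_{k,j}h(V_{k,j}^2)\le8N+CJn\le CJn.$$

Since $X(k\Delta)=Y_k-\sigma_yV_k$, it follows that

$$\frac1{Jn}\sum_{k,j}E_Q\,h\big(|X_{[j]}(k\Delta)|^2\big)\le C_M.\tag{16}$$

Now take $\xi_{k,j}=a_{k,j}\big(\tilde u(Y_{k,j})-u(X_{[j]}(k\Delta))\big)$. Then

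$$h(\xi_{k,j})+\bar h_{k,j}\le C\big(1+|Y_{k,j}|^4+h(|X_{[j]}(k\Delta)|^2)\big).$$

Split the sites into at most seven classes within which the stencils $[j]$ are disjoint, and apply (15) to each class. By (16), the average of the $\xi_{k,j}$ is at most $C_M\varepsilon$ in $L^1(Q)$.

*Step 5: synchronous observations, quadrature.* We must still bound the left side of (9). Let $\chi$ be a smooth cutoff equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$. Put $u_\varepsilon(x)=u(x)\chi(\sqrt\varepsilon x)$. Then $|u-u_\varepsilon|\le C\varepsilon h(|x|^2)$. By (13) and (16), replacing $u$ by $u_\varepsilon$ costs at most $C_M\varepsilon$.

The first two derivatives of $u_\varepsilon$ are bounded by $C\min(1+|x|^2,1/\varepsilon)$, and the drift grows quadratically. At site $j$, therefore,

$$|\mathcal Lu_\varepsilon|+|\nabla u_\varepsilon|^2\le C\Big(1+\sum_{|i-j|\le4}h(X_i^2)\Big).$$

By (13), and (2) with $\alpha=\varepsilon$, the right side of (9) for $u_\varepsilon$ is at most $C\Delta$ in $L^1(Q)$. This proves (14). ■

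### 4.3. Main results

Any law $P$ of the data has a *lift* at $\theta$: draw the data from $P$, and then the path from $\mathbb P_\theta(\cdot\,|\,\text{data})$. The lift $Q$ satisfies $D(Q\|\mathbb P_\theta)=D(P\|P_\theta)$.

**Theorem 2.** *Assume A1–A3. For every $\theta\in\mathsf S$,*

$$D(P_*\|P_\theta)\ge c\,JT\,|\theta-\bar\theta|^2-1-JT\Delta_*^2.$$

**Proof.** By (6) and (8),

$$E(\hat s-\hat G\theta)=(EG)(\bar\theta-\theta)+O(N^{-1/2}+\Delta_*).$$

Apply Lemma 3 to the lift of $P_*$ and use $EG\succeq cI$. This gives $|\theta-\bar\theta|\le C(\varepsilon+\Delta_*)$, where $N\varepsilon^2=1+D(P_*\|P_\theta)$. Squaring proves the claim. ■

Suppose the data come from the forecast model at $\theta_0$, so that $\bar\theta=\theta_{LS}=\theta_0$. The divergence between the complete path laws is then at most $CN|\theta-\theta_0|^2$. Up to an additive constant, asynchronous observations retain a fraction of this information that does not depend on $J$ or $T$.

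The next lemma compares nearby parameters.

**Lemma 4.** *Assume A3. There is $c_1>0$ with the following property. If $\theta\in\mathsf S$ and $P'$ is a mixture of laws $P_{\theta'}$ with $\theta'\in\mathsf S$ and $|\theta'-\theta|\le c_1N^{-1/2}$, then every law $P$ satisfies*

$$D(P\|P_\theta)\le2D(P\|P')+C.$$

**Proof.** By (1), $D(P\|P_\theta)\le2D(P\|P')+\log\int p'^2/p_\theta$. By convexity and data processing, it suffices to bound $E_{\theta'}[d\mathbb P_{\theta'}/d\mathbb P_\theta]$. By Girsanov's theorem and Cauchy–Schwarz, this quantity equals

$$E_{\theta'}e^{\mathcal M+[\mathcal M]/2}\le\big(E_{\theta'}e^{3[\mathcal M]}\big)^{1/2},\qquad\mathcal M=\frac1\sigma\sum_j\int_0^T(\theta'-\theta)^\top\psi(X_j)\,dW_j.$$

Here $[\mathcal M]\le Cc_1^2\langle1+X^2\rangle$. Lemma 2 and Jensen's inequality give $E_{\theta'}e^{c\langle X^2\rangle}\le C$, so a small $c_1$ suffices. ■

Fix $\vartheta\in\mathsf S$, and let $P^\vartheta$ be the normalised prior mixture over $\{\theta\in\mathsf S:|\theta-\vartheta|\le c_1N^{-1/2}\}$. Write $\bar p=\int p_\theta\,d\mu_0$ for the density of the prior predictive law $\bar P$. Lemma 4 and convexity give

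$$\bar p\ge cN^{-d/2}p^\vartheta,\qquad D(P_*\|P^\vartheta)\le2D(P_*\|P_\vartheta)+C.\tag{17}$$

**Theorem 3.** *Assume A1–A3, and let $\gamma\in(0,1)$. There is a constant $C$, independent of $J$, $T$ and $\Delta$, such that with probability at least $1-\gamma$,*

$$\Big(\int|\theta-\theta_{LS}|^2\,\mu_T(d\theta)\Big)^{1/2}\le C\Big(\delta+\frac1{\sqrt{JT}}+\Delta_*\Big).$$

**Proof.** Constants may depend on $\gamma$. Put $\rho=\delta+N^{-1/2}+\Delta_*$. If $\rho$ exceeds a fixed small constant, the claim follows from Lemma 1 and the boundedness of $\mathsf S$. We may therefore assume that Theorem 1 applies.

*A test.* Choose $\vartheta\in\mathsf S$ with $D(P_*\|P_\vartheta)\le N\delta^2+1$, and consider the observable event

$$\mathcal A=\big\{\Gamma\le M,\ \hat G\succeq\lambda I,\ |\hat s-\hat G\vartheta|\le M\rho\big\}.$$

Apply Theorem 1, and apply Lemma 3 to the lift of $P_*$ at $\vartheta$. By Markov's inequality we can fix $M$ and $\lambda$ so that, with probability at least $1-\gamma/3$, the event $\mathcal A$ occurs and $|\hat\theta-\theta_{LS}|\le C\rho$. In that case $|\vartheta-\theta_{LS}|\le C\rho$ too.

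Next, for any $\theta\in\mathsf S$, apply Lemma 3 to $Q=\mathbb P_\theta(\cdot\,|\mathcal A)$, whose entropy is $H=-\log P_\theta(\mathcal A)$. On $\mathcal A$ we have $|\hat s-\hat G\theta|\ge\lambda|\theta-\vartheta|-M\rho$. Hence

$$\lambda|\theta-\vartheta|-M\rho\le C\big(\sqrt{(1+H)/N}+\Delta_*\big).$$

For suitable constants $c_2,C_2$, this implies

$$P_\theta(\mathcal A)\le\exp\big(1-c_2N|\theta-\vartheta|^2\big)\qquad\text{if }|\theta-\vartheta|\ge C_2\rho.$$

*The numerator of the posterior.* For $r\ge C_2\rho$, Fubini's theorem and a Gaussian integral give

$$E\Big[\mathbf 1_{\mathcal A}\int_{|\theta-\vartheta|>r}|\theta-\vartheta|^2\,\frac{p_\theta}{p_*}\,d\mu_0\Big]\le CN^{-1-d/2}e^{-c_2Nr^2/2}.$$

By Markov's inequality, the variable in brackets obeys the same bound, with a larger $C$, outside an event of probability $\gamma/3$.

*The denominator.* By (17),

$$E\big(\log(p_*/p^\vartheta)\big)_+\le D(P_*\|P^\vartheta)+1\le CN\rho^2.$$

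So $\bar p/p_*\ge cN^{-d/2}e^{-C_3N\rho^2}$ outside another event of probability $\gamma/3$.

Take $r=\max(C_2,\sqrt{2C_3/c_2})\,\rho$. Outside the three exceptional events,

$$\int|\theta-\vartheta|^2d\mu_T\le r^2+C/N\le C\rho^2.$$

Together with $|\vartheta-\theta_{LS}|\le C\rho$, this proves the theorem. ■

**Remark.** The first two terms in Theorem 3 are needed. By (5), two forecast models at a distance $cN^{-1/2}$, with $c$ small, have divergence at most $1/8$. By Pinsker's inequality, every estimator then errs by at least half that distance, with probability at least $3/8$, under one of them. Hence the rate $(JT)^{-1/2}$ is minimax under A3. For the term $\delta$, let the data come from a forecast model with $\theta_0$ just outside $\mathsf S$. Then $\theta_{LS}=\theta_0$, and (5) gives $\operatorname{dist}(\theta_{LS},\mathsf S)\ge c\delta$.

## 5. FIXED OBSERVATION PERIOD

The term $\Delta_*$ reflects aliasing. Without ergodicity, spatial averages might oscillate in step with the observation clock. We now show that, for small $\Delta$, this cannot make two parameters indistinguishable.

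**Lemma 5.** *Assume A2 and A3, with synchronous observations. There is $\Delta_0\in(0,1]$, independent of $\sigma_y$, such that the following holds for each fixed $\Delta\le\Delta_0$. Along any sequence of problems with $N\to\infty$, if $\theta,\theta'\in\mathsf S$ and a law $P$ satisfy*

$$D(P\|P_\theta)+D(P\|P_{\theta'})=o(N),$$

*then $|\theta-\theta'|\to0$.*

**Proof.** Passing to a subsequence, we may assume that $\theta$ and $\theta'$ converge, and that $J$ is constant or tends to infinity. We keep the names $\theta,\theta'$ for the limits and show that they coincide.

*Step 1: local limits.* Let $Q$ be the lift of $P$ at $\theta$, with entropy $H=o(N)$. Choose $(k,j)$ uniformly in $\{1,\dots,n-1\}\times\mathbb Z_J$. For $i\in\mathbb Z$ and $t\in[0,\Delta]$, put

$$x_i(t)=X_{j+i}(k\Delta+t),\qquad b_i(t)=W_{j+i}(k\Delta+t)-W_{j+i}(k\Delta),$$

where $W$ is recovered from $X$ through the forecast equation. Record also the noise arrays $(V_{k,j+i})_i$ and $(V_{k+1,j+i})_i$.

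Under $\mathbb P_\theta$, the increments of $W$ over a period have a product Wiener law given the past. Fix $m$. Apply the chain rule for entropy in time, and superadditivity in space to at most $4m+1$ families of disjoint blocks. This shows that the conditional law of $(b_i)_{|i|\le m}$, given $(k,j)$ and the past, has mean relative entropy at most

$$\frac{(4m+1)H}{J(n-1)}\longrightarrow0$$

with respect to its Wiener reference law. The same argument applies to blocks of each noise array, conditionally on the whole path $X$. By Pinsker's inequality these conditional laws converge in mean total variation. If $J$ is constant, all reference laws are understood to be $J$-periodic.

For $R\ge1$, the integral of the drift of $x_i$ over $[t,t']$ is bounded by

$$CR|t'-t|+C\sum_{|l-i|\le2}\int_0^\Delta x_l^2\,\mathbf 1\{x_l^2\ge R\}.$$

Together with (12), this controls the modulus of continuity of $x_i$ in probability. Also, (12) makes $\min_t|x_i(t)|$ tight. Thus the arrays are tight in the product topology, and we take a subsequential limit.

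The limit solves the forecast equation on $\mathbb Z$ in integral form, with parameter $\theta$ and Wiener processes $b$ that are independent of $x(0)$. Each noise array is Gaussian and independent of $x$. By (12) and lower semicontinuity,

$$\frac1\Delta\int_0^\Delta E|x_i(t)|^q\,dt\le(C\sqrt q)^q\qquad(q\ge2).\tag{18}$$

Now take $Q$-expectations in (7) on the interval $[\Delta,T]$, using (12) and (2) with $\alpha=1$. In the limit, the time-averaged law $\nu$ of $x_0$ satisfies $|\hat\nu(\xi)|\le C/|\xi|$ for $|\xi|\ge1$. Lemma 1(i) gives $\lambda>0$ such that

$$\int_0^\Delta E\big(v^\top\psi(x_0(t))\big)^2dt\ge\lambda\Delta|v|^2\qquad\text{for all }v.\tag{19}$$

The constants in (18) and (19) depend on neither $\Delta$ nor $\sigma_y$.

Construct $(x',b')$ in the same way from the lift at $\theta'$. Both lifts give the data the same law, and Gaussian convolution is injective. Therefore $x(0)$ and $x'(0)$ have the same law, and so do $x(\Delta)$ and $x'(\Delta)$. In particular, $(x(0),b)$ and $(x'(0),b')$ have the same law. By the gluing lemma we may assume that they are equal.

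*Step 2: comparison of the paths.* Let $v=\theta'-\theta$ and $e=x'-x$. Each $e_i$ is continuously differentiable and starts at $0$. With $C$ large, define

$$A_m=C\Big(1+\max_{|i|\le2m+2}(|x_i|+|x_i'|)\Big),\qquad\Lambda_m=\int_0^\Delta A_m\,dt,\qquad e^{(m)}=\max_{|i|\le2m}|e_i|.$$

Since $B$ is quadratic and $\psi$ is Lipschitz, for $|i|\le2m$ we have

$$|\dot e_i-v^\top\psi(x_i)|\le A_me^{(m+1)},\qquad|v^\top\psi(x_i)|\le A_m|v|,\qquad|\dot e_i|\le A_m^2.\tag{20}$$

Thus $e^{(m)}(t)\le\int_0^tA_m(|v|+e^{(m+1)})$. As $A_m$ increases with $m$, iteration gives

$$\sup_te^{(1)}\le|v|\sum_{l=1}^m\frac{\Lambda_l^l}{l!}+\frac{\Lambda_m^m}{m!}\int_0^\Delta A_{m+1}^2\,dt.$$

By (18) and Jensen's inequality, $\|\Lambda_l\|_q\le C(4l+5)^{1/q}\Delta\sqrt q$. Taking $q=4l$ gives $\|\Lambda_l^l/l!\|_4\le(C\Delta/\sqrt l)^l$. The last integral above is $O(\sqrt m)$ in $L^2$, so the remainder tends to $0$ in $L^1$. Hence $\|\sup_te^{(1)}\|_4\le C\Delta|v|$ for $\Delta\le1$. Using (20) with $m=0$, we conclude that

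$$\|e_0(\Delta)\|_2\le C\Delta|v|,\qquad\Big\|e_0(\Delta)-\int_0^\Delta v^\top\psi(x_0(t))\,dt\Big\|_2\le C\Delta^2|v|.\tag{21}$$

*Step 3: identification.* The equation and (18) give $\|x_0(\Delta)-x_0(t)\|_2\le C\sqrt\Delta$, and hence $\|x_0(t)\|_2\le C$, for all $t\in[0,\Delta]$. Recall that $x_0(\Delta)$ and $x'_0(\Delta)$ have the same law, and that $\psi'$ and $v$ are bounded. Taylor's formula, (21) and (19) yield

$$\begin{aligned}0&=E\big[v^\top\Psi(x_0'(\Delta))-v^\top\Psi(x_0(\Delta))\big]\\&\ge E\big[v^\top\psi(x_0(\Delta))\,e_0(\Delta)\big]-C\Delta^2|v|^2\\&\ge\int_0^\Delta E\big(v^\top\psi(x_0(t))\big)^2dt-C\Delta^{3/2}|v|^2\ \ge\ (\lambda-C\sqrt\Delta)\,\Delta|v|^2.\end{aligned}$$

If $C\sqrt{\Delta_0}<\lambda$, this forces $v=0$. ■

**Theorem 4.** *Assume A2 and A3, with synchronous observations at a fixed period $\Delta\le\Delta_0$. Along any sequence with $JT\to\infty$, suppose that $\vartheta\in\mathsf S$ satisfies $D(P_*\|P_\vartheta)=o(JT)$. Then*

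$$E\int|\theta-\vartheta|^2\,\mu_T(d\theta)\longrightarrow0.$$

*In particular, the well-specified posterior is consistent whatever the relative growth of $J$ and $T$.*

**Proof.** Partition $\mathsf S$ into $O(N^{d/2})$ boxes of diameter at most $c_1N^{-1/2}$. Draw the data from $P_*$, and then a parameter from $\mu_T$. Let $\pi_i$ be the probability that the parameter falls in box $i$, and let $\Pi_i$ be the law of the data given that event. Let $P_i$ be the normalised prior mixture over box $i$.

The conditional law of the box given the data is the same as in the Bayesian model. The chain rule and (17) therefore give

$$\sum_i\pi_iD(\Pi_i\|P_i)\le D(P_*\|\bar P)=o(N).$$

The mutual information between the box and the data is $O(\log N)$, so

$$\sum_i\pi_iD(\Pi_i\|P_\vartheta)\le D(P_*\|P_\vartheta)+O(\log N)=o(N).$$

Suppose that $E\mu_T(|\theta-\vartheta|>r)\ge\gamma$ along a subsequence, for some $r,\gamma>0$. Then some box $i$ contains a point $\theta$ with $|\theta-\vartheta|>r$ and has both divergences of order $o(N)$. Lemma 4 gives $D(\Pi_i\|P_\theta)=o(N)$, which contradicts Lemma 5 with $P=\Pi_i$. Since $\mathsf S$ is bounded, the theorem follows. ■

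## 6. CONCLUSIONS

For the stochastic two-scale Lorenz 96 model, the genie-aided least squares closure can be computed recursively from noisy slow variables, at a cost linear in the dimension. For dissipative affine and trigonometric closures, the Bayesian posterior agrees with it up to the misfit of the forecast model. With asynchronous observations, the remaining error in both cases is of order $(JT)^{-1/2}$, so a larger system helps as much as a longer record. None of this requires the state to be tracked.

The constants have not been evaluated numerically, and the Bayesian results concern the exact posterior rather than a particle approximation. We have not obtained the sharp rate for synchronous observations at fixed $\Delta$, nor a posterior bound for the unsaturated quadratic ansatz, which is not dissipative.
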